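# Picard Monte Carlo in Polylogarithmically Many Rounds for Total Variation and Other Nonsmooth Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Picard iteration parallelizes a Langevin sampler across time. Its sampling guarantees use time blocks shorter than the inverse Lipschitz constant of the drift, and for total variation (TV) and other sparsity priors that constant is infinite. We show that the Langevin noise removes this obstacle. Consider a drift that is $\Lambda$-Lipschitz apart from jumps across arbitrarily many hyperplanes. Up to logarithms, the unmodified discrete Picard iteration contracts on blocks of length $1/(\Lambda+\Gamma^2)$, until its error per coordinate is of the order of the stepsize. Here $\Gamma$ is an operator norm of the jumps. For TV it is a constant multiple of the regularization weight, whatever the image size. Consequently, under a log-Sobolev inequality with constant $\alpha$, such posteriors can be sampled to total variation distance $\varepsilon$ in $(1+(\Lambda+\Gamma^2)/\alpha)\cdot\mathrm{polylog}$ rounds of subgradient evaluations. To our knowledge, earlier guarantees for this class need a number of sequential steps polynomial in the dimension. We also prove that Picard iteration cannot avoid the factor $\Gamma^2$, and that without noise it can fail to give any speedup.

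## 1 Introduction

Bayesian imaging describes an unknown image $x\in\mathbb R^d$, observed through noisy measurements, by a posterior
$$\pi(x)\propto\exp\big(-L(x)-V(x)-H(x)\big).$$
Here $L$ is the negative log-likelihood, $V$ is a smooth or learned prior, and $H$ is a handcrafted regularizer such as TV. Langevin samplers for $\pi$ take many small steps, each of which waits for the one before.

Wei, Bell, Guo, Chen and Sun [1] shorten this wait with PiX-MC, which refines a block of $N$ steps at once by Picard iteration. They prove contraction when the block length $\tau$ times a Lipschitz constant of the drift is below one [1, Lemma 3].

Their largest experiment lies far outside this condition. Its drift contains a Huber-TV term with weight $0.28$ and smoothing parameter $10^{-8}$, and it uses $\tau=3.6\times10^{-4}$. That term alone contributes about $4\times10^4$ to the contraction factor. They nevertheless observe a threefold gain from parallelization. This suggests a question:

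> *What does a kink in the prior cost Picard iteration, and does the cost grow with the number of kinks?*

Treating the kinks as a bounded perturbation does not settle it. The gradient of TV with weight $\lambda$ has norm of order $\lambda\sqrt d$, which points to blocks of length $1/(\lambda^2d)$. We show that the right length is $1/\lambda^2$, up to logarithms. Our contributions are the following.

- **Contraction with discontinuous drifts.** We introduce a jump norm $\Gamma$ and prove that the Picard error contracts with a factor of order $\Lambda\tau+\Gamma\sqrt\tau$, up to logarithms, down to a floor proportional to the stepsize (Theorem 1). No convexity or warm start is needed, and the result is uniform in the Huber parameter.
- **Sampling in polylogarithmically many rounds.** The multi-block algorithm reproduces the law of the nonsmooth Langevin diffusion on $[0,T]$ in $\widetilde O(1+(\Lambda+\Gamma^2)T)$ rounds (Theorem 2). This extends the fast parallel sampling theorem of [4] to TV priors and to dense absolute-value and hinge losses (Corollary 1).
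- **Sharpness.** For the $\ell_1$ prior, Picard iteration needs $\Omega(\Gamma^2)$ rounds per unit time. Without noise it needs a number of rounds proportional to $N$ (Theorem 3).

## 2 Background and Related Works

We review parallel samplers, samplers for nonsmooth potentials, and the probabilistic ideas behind our proofs.

### 2.1 Picard Iteration for Parallel Sampling

Picard iteration has been used for log-concave sampling [2] and for diffusion models [3]. Anari, Chewi and Vuong [4] obtain $\widetilde O((\Lambda/\alpha)\log^2(d/\varepsilon))$ rounds for a $\Lambda$-smooth potential with log-Sobolev constant $\alpha$. Zhou and Sugiyama [5] remove one logarithm for strongly log-concave targets. Both allow a non-Lipschitz error in the score, but that error remains as a bias in the output. Grazzi and Zanella [6] analyze Picard maps for Metropolis chains, whose increments are also discontinuous, and obtain speedups polynomial in $d$.

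### 2.2 Sampling with Nonsmooth Potentials

One approach smooths the potential [7], which makes the smoothness constant polynomial in $d/\varepsilon$. A second runs the Langevin algorithm sequentially with subgradients [8, 9]. Proximal samplers for Lipschitz potentials [10, 11] take a number of steps proportional to the squared Lipschitz constant, which is of order $d$ for TV. Composite samplers [12, 13] assume an oracle that samples a Gaussian tilted by the nonsmooth term, and they too take polynomially many steps. We use subgradients only, and we trade sequential steps for polynomially many parallel evaluations.

### 2.3 Regularization by Noise

Brownian noise makes equations with bounded measurable drift well posed [14, 15], and their Euler schemes converge at polynomial rates [19]. For Hölder drifts, continuous-time Picard iteration converges [17, 18], and well-posedness extends to Hilbert spaces [20]. Hölder and supremum norms grow with the number of pixels in our setting, so we need a different measure of size.

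Following [15, 16], we first isolate a property of a typical path and then argue deterministically. We also use four classical tools: the Rademacher–Menshov dyadic decomposition, Khasminskii's moment bound [21], conditioning on all but one Gaussian direction [22], and the shift coupling of [23]. The new ingredients are a contraction estimate that depends only on an operator norm, and an induction in which contraction and anti-concentration of the chain establish each other.

## 3 Picard Monte Carlo with Discontinuous Drifts

We first define the class of drifts, then analyze one block, and finally join the blocks. Throughout, $c$ and $C$ denote positive absolute constants.

### 3.1 Ridge Drifts and Their Jump Norm

**Assumption 1.** The drift at step $n$ is $\mathsf F_n=f_n+b$, where $f_n$ is $\Lambda$-Lipschitz and
$$b(x)=\int_\Omega v_\omega\,\mathbf 1\{\langle a_\omega,x\rangle>c_\omega\}\,\nu(d\omega).$$
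Here $\nu$ is a measure, the maps $a_\omega,v_\omega\in\mathbb R^d$ and $c_\omega\in\mathbb R$ are measurable, $\|a_\omega\|=1$, and for some $\Gamma>0$,
$$\int a_\omega a_\omega^\top\,d\nu\preceq\Gamma I,\qquad\int v_\omega v_\omega^\top\,d\nu\preceq\Gamma I .$$

We call each $\omega$ a *ridge* and $\Gamma$ the *jump norm*. The drift need not be a gradient, and the dependence of $f_n$ on $n$ allows annealing. For local regularizers we also use
$$\delta_*=\sup_{x\in\mathbb R^d,\;u\in\mathbb R,\;\omega\in\Omega}\|b(x+ua_\omega)-b(x)\| .$$

**Sparsity priors and robust losses.** Let $H(x)=\sum_jh_j(\langle d_j,x\rangle)$, where each $h_j'$ has total variation at most $2\lambda$. This covers $\lambda|\cdot|$, all its Huber smoothings, hinge and quantile losses, and nonconvex penalties. Writing $h_j'(u)=h_j'(-\infty)+\int\mathbf 1\{u>c\}\,h_j''(dc)$ puts $-\nabla H$ in the required form with
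$$\Gamma=2\lambda\Big\|\sum_j d_jd_j^\top/\|d_j\|\Big\|_{\mathrm{op}} .$$

**Total variation.** For anisotropic TV along $k$ grid directions, this formula gives $\Gamma\le4\sqrt2\,k\lambda$. Isotropic TV on a periodic planar grid is covered by the identity $\|z\|=\frac14\int_{\mathbb S^1}|\langle\theta,z\rangle|\,d\theta$, which gives $\Gamma\le4\pi\lambda$. In both cases a move along $a_\omega$ changes only a bounded number of differences, so $\delta_*=O(\lambda)$ for fixed $k$.

**The PiX-MC drift.** Let $L$ be a convex quadratic, as in the MRI, deblurring and CT problems of [1]. Then $\mathrm{prox}_{\eta L}$ is affine with linear part $P=(I+\eta\nabla^2L)^{-1}$. With a score network $\mathsf S_\theta$, the proximal drift of [1] is
$$\mathsf T_\eta(x)=\tfrac1\eta\big(x-\mathrm{prox}_{\eta L}(x-\eta\mathsf S_\theta(x)-\eta\nabla H(x))\big)=\tfrac1\eta(I-P)x+P\mathsf S_\theta(x)+P\nabla H(x)+\text{const}.$$
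Since $\|P\|\le1$, the drift $\mathsf F=-\mathsf T_\eta$ inherits the bounds on $\Gamma$ and $\delta_*$ from $\nabla H$. Its Lipschitz part has $\Lambda\le\mathrm{Lip}(\mathsf S_\theta)+\min\{\|\nabla^2L\|,1/\eta\}$.

### 3.2 A Single Block: Algorithm Formulation and Convergence Analysis

**Algorithm formulation.** Fix $x_0\in\mathbb R^d$, a stepsize $\gamma$, and independent $W_n\sim\mathcal N(0,I)$. Let $\tau=N\gamma$. The sequential chain is
$$x_{n+1}=x_n+\gamma\mathsf F_n(x_n)+\sqrt{2\gamma}\,W_n .\tag{1}$$
As in [1, Algorithm 1], its Picard iterates are
$$x^{(0)}_n=x_0,\qquad x_n^{(k+1)}=x_0+\gamma\sum_{t<n}\mathsf F_t(x_t^{(k)})+\sqrt{2\gamma}\sum_{t<n}W_t ,\qquad 0\le n\le N.\tag{2}$$
Each iteration is one *round* of $N$ parallel drift evaluations. The error $e^{(k)}=x^{(k)}-x$ satisfies $e^{(k+1)}=\mathcal Ge^{(k)}$, where
$$(\mathcal Ge)_n=\gamma\sum_{t<n}\big[\mathsf F_t(x_t+e_t)-\mathsf F_t(x_t)\big].$$

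**Convergence analysis.** An error triggers a jump only when the path is near the corresponding hyperplane. We therefore track how long the path stays near each one. Fix $\ell\ge\log(eN)$.

**Definition 1.** Let $n\le N$ and $A\ge1$. For a path $(x_0,\dots,x_{n-1})$ and an interval of integers $J\subseteq\{0,\dots,n-1\}$, put
$$O_\omega(J,r)=\gamma\,\#\{t\in J:\ |\langle a_\omega,x_t\rangle-c_\omega|\le r\}.$$
The ridge $\omega$ is *$A$-regular* if, for all such $J$ and all $r\ge0$,
$$O_\omega(J,r)\le40Ar\sqrt{\gamma|J|\ell}+80\gamma\ell .\tag{3}$$
The path is *$A$-regular* if the other ridges have $\nu$-measure at most $\Gamma d/N^2$.

Different ridges are triggered at different times, so we measure errors in a norm that records their variation in time. Let $\mathcal D_i$ partition $\{0,\dots,n-1\}$ into consecutive intervals of $2^i$ integers, the last one possibly shorter. For $e=(e_0,\dots,e_n)$ with $e_0=0$ and $J=\{s,\dots,t-1\}$, write $e_J=e_t-e_s$, and define
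$$\|e\|_*=\sum_{i=0}^{\lceil\log_2n\rceil}\Big(\sum_{J\in\mathcal D_i}\|e_J\|^2\Big)^{1/2}.$$
Finally, set
$$q_A=5\Lambda\tau+400A\Gamma\sqrt{\tau\ell},\qquad\phi=400\,\gamma\Gamma\sqrt d\,\ell^3 .$$

**Lemma 1.** Let Assumption 1 hold, and let $(x_0,\dots,x_{n-1})$ be any $A$-regular path with $n\le N$. Then every $e=(e_0,\dots,e_n)$ with $e_0=0$ satisfies
$$\|\mathcal Ge\|_*\le q_A\|e\|_*+\phi .$$

*Proof.* See Appendix B.

Lemma 1 is deterministic. To apply it, we must rule out that the other ridges jointly hold the chain against one hyperplane. Their combined force can be as large as $\Gamma\sqrt d$, so a comparison with Brownian motion is too costly. We work under the following parameter conditions.

**Assumption 2.** One of the following holds, and $q_A\le1/21$ for the stated value of $A$.

(i) *Arbitrary ridges:* $\phi\le\sqrt\gamma$ and $A=12$.

(ii) *Arbitrary stepsize:* $\delta_*^2\tau\ell\le1$ and $A=e^6\sqrt\ell$.

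Case (i) holds when $(\Lambda+\Gamma^2\ell)\tau\le c$ and $\gamma\Gamma^2d\,\ell^6\le c$. The dimension thus restricts the stepsize, but it affects the block length only through $\ell$. For TV, case (ii) holds when $(\Lambda+\lambda^2\ell^2)\tau$ is a small constant, a condition that does not involve $d$.

**Lemma 2.** Under Assumptions 1 and 2, the path $(x_0,\dots,x_{N-1})$ of (1) is $A$-regular with probability at least $1-e^{-\ell}$, for every starting point.

*Proof.* See Appendix B.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-e^{-\ell}$, the following holds for all $K\ge0$ simultaneously:
$$\max_{n\le N}\|x_n^{(K)}-x_n\|\le\underbrace{10\sqrt N\,q_A^K\max_{n\le N}\|x_n-x_0\|}_{\text{refinement error}}+\underbrace{800\,\gamma\Gamma\sqrt d\,\ell^3}_{\text{grid floor}} .$$

*Proof.* See Appendix B.

The kinks contribute $\Gamma\sqrt\tau$ to the contraction factor, up to logarithms, however numerous or sharp they are. Per coordinate the floor is $\widetilde O(\gamma\Gamma)$, whereas one noise increment has size $\sqrt{2\gamma}$. Since a single event serves all $K$, the bound also holds when $K$ is chosen by a residual test.

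In the CT experiment of [1], $\Gamma\sqrt\tau\approx0.03$. This indicates the relevant scale, although our constants are too large to certify that particular run.

### 3.3 Multiple Blocks: Sampling in Polylogarithmically Many Rounds

**Algorithm formulation.** Let the drift $\mathsf F$ be independent of $n$. As in [1, Algorithm 2], split $[0,T]$ into $M$ blocks of $N$ steps. In each block run $K$ iterations of (2), starting from the output of the preceding block. This takes $MK$ rounds.

Realize the noise as increments of a Brownian motion $B$, and interpolate within each block by
$$\widehat X_t=x_n^{(K)}+(t-n\gamma)\mathsf F(x_n^{(K-1)})+\sqrt2(B_t-B_{n\gamma}),\qquad t\in[n\gamma,(n+1)\gamma].$$
This path is continuous, and $\widehat X_T$ is the output of the algorithm.

**Convergence analysis.** We compare $\widehat X$ with the diffusion
$$dX_t=\mathsf F(X_t)\,dt+\sqrt2\,dB_t ,\tag{4}$$
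where both start from a law $\mu_0$. Equation (4) has a unique weak solution by Girsanov's theorem, because its drift is the sum of a Lipschitz map and a bounded map.

**Theorem 2.** Let Assumption 1 hold, and suppose $\sup_{t\le T}\mathbb E\|\mathsf F(X_t)\|^2\le G^2$. Given $\varepsilon\in(0,1)$, put $Z=2+d+(\Lambda+\Gamma^2+G^2)T+1/\varepsilon$. There are parameters
$$M=O(1+\Lambda T+\Gamma^2T\log Z),\qquad K=O(\log Z),\qquad N=Z^{O(1)}$$
for which the laws of the paths $\widehat X$ and $X$ on $[0,T]$ are within total variation distance $\varepsilon$. All implied constants are absolute.

*Proof.* See Appendix C.

Theorem 2 turns any mixing estimate for (4) into a bound on rounds. With the proximal drift, (4) retains the splitting and score errors studied in [1]. With the subgradient drift, its invariant law is the exact posterior.

**Corollary 1.** Let $\pi\propto e^{-U}$ with $U$ locally Lipschitz. Let $\mathsf F$ satisfy Assumption 1 and equal $-\nabla U$ almost everywhere. Suppose $\pi$ satisfies the log-Sobolev inequality $\mathsf{KL}(\cdot\|\pi)\le\frac1{2\alpha}\mathsf{FI}(\cdot\|\pi)$, where $\mathsf{FI}$ is the relative Fisher information. Put
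$$Z_0=2+d+\mathsf{KL}(\mu_0\|\pi)+(\Lambda+\Gamma^2)/\alpha+1/\varepsilon .$$
Then the multi-block algorithm outputs a sample within total variation distance $\varepsilon$ of $\pi$ after
$$O\Big(\Big(1+\frac\Lambda\alpha\Big)\log^2Z_0+\frac{\Gamma^2}\alpha\log^3Z_0\Big)$$
rounds of $Z_0^{O(1)}$ evaluations of $\mathsf F$.

*Proof.* See Appendix C.

For example, add TV with a fixed weight to a strongly convex, smooth potential with fixed constants. The resulting posterior is sampled in $O(\log^3(d/\varepsilon))$ rounds from any start with polynomial initial divergence.

Such a start is easy to provide. For $\mu_0=\mathcal N(y,\alpha^{-1}I)$, the log-Sobolev inequality bounds $\mathsf{KL}(\mu_0\|\pi)$ by a polynomial in $d$, $\Lambda/\alpha$, $\Gamma^2/\alpha$ and $\|\mathsf F(y)\|^2/\alpha$.

## 4 Sharpness of the Theory

We test the bounds on the prior $H(x)=\lambda\|x\|_1$. Each coordinate of the drift is $\lambda(1-2\cdot\mathbf 1\{x_j>0\})$, so $\Lambda=0$ and $\Gamma=2\lambda$.

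**Theorem 3.** Take this drift, with $x_0=0$ and $\gamma\lambda^2\le1$.

(a) If $1\le K\le c\lambda^2\tau$, then each coordinate of $x_N^{(K)}-x_N$ has absolute value at least $1/\lambda$ with probability at least $1/2$.

(b) If the noise is deleted from (1) and (2), then for $1\le K\le N$ each coordinate of $x_N^{(K)}-x_N$ has absolute value at least $\lambda\gamma(N-K)$.

*Proof.* See Appendix D.

The target has standard deviation $\sqrt2/\lambda$ in each coordinate. By part (a), even tracking the chain on that scale takes $\Omega(\Gamma^2)$ rounds per unit time, which matches Theorem 1 up to logarithms. Part (b) shows that the speedup comes from the noise. For subgradient descent on the same function, the error is still at least $\lambda\tau/2$ after $N/2$ rounds, however short the block is.

## 5 Conclusion

Up to logarithms, jumps of norm $\Gamma$ cost Picard iteration as much as a Lipschitz constant $\Gamma^2$. This gives samplers with polylogarithmically many rounds for a broad class of nonsmooth posteriors, with no change to the algorithm.

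We have not optimized the constants, the logarithms or the number of parallel evaluations. Our analysis covers the proximal drift only for quadratic likelihoods, while general smooth likelihoods are covered through their gradients. It also leaves open whether the stepsize restriction for dense ridges is necessary.

## Appendix A. Tool Lemmas

Taking a trace in Assumption 1 gives $\nu(\Omega)\le\Gamma d$. For every bounded measurable $\psi:\Omega\to\mathbb R$, testing against unit vectors and applying Cauchy–Schwarz gives
$$\Big\|\int\psi(\omega)v_\omega\,d\nu\Big\|^2\le\Gamma\int\psi^2\,d\nu .\tag{5}$$
In particular,
$$\|\mathsf F_n(x)-\mathsf F_n(y)\|\le\Lambda\|x-y\|+\Gamma\sqrt d .\tag{6}$$

**Lemma 3 (Dyadic norm).** Let $e=(e_0,\dots,e_n)$ with $e_0=0$, and put $r_\omega=\max_t|\langle a_\omega,e_t\rangle|$. Then:

(a) $\max_t\|e_t\|\le\|e\|_*\le10\sqrt n\max_t\|e_t\|$;

(b) $\|e\|_*\le5n\max_t\|e_{t+1}-e_t\|$;

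(c) $\|r\|_{L^2(\nu)}\le\sqrt\Gamma\,\|e\|_*$.

*Proof.* The binary expansion of $t$ writes $e_t$ as a sum of increments $e_J$, with at most one from each $\mathcal D_i$. This gives the first inequality in (a), and also
$$r_\omega\le\sum_i\Big(\sum_{J\in\mathcal D_i}\langle a_\omega,e_J\rangle^2\Big)^{1/2}.$$
Minkowski's inequality and $\int\langle a_\omega,y\rangle^2d\nu\le\Gamma\|y\|^2$ now give (c).

Every level satisfies $2^i\le2n$. Hence $\mathcal D_i$ has at most $2n/2^i$ members, and $\sum_{J\in\mathcal D_i}|J|^2\le2^in$. Summing the resulting geometric series gives the second inequality in (a), and (b). ∎

**Lemma 4 (Small balls imply regularity).** Let $n\le N$ and $A\ge1$. Suppose the chain (1) satisfies
$$\mathbb P\big(|\langle a_\omega,x_t\rangle-c_\omega|\le r\ \big|\ x_s=y\big)\le\frac{Ar}{\sqrt{\gamma(t-s)}}+\frac1N\tag{7}$$
for all $0\le s<t\le n-1$, $y\in\mathbb R^d$, $\omega\in\Omega$ and $r\ge0$. Then $(x_0,\dots,x_{n-1})$ is $A$-regular with probability at least $1-e^{-\ell}$.

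*Proof.* Fix $\omega$, $J$ and $r$. Let $\chi_t$ be the indicator of the event in (7), and let $\mathcal F_t$ be the natural filtration. Split $J$ into at most $2\ell$ consecutive intervals of at most $\lceil|J|/\ell\rceil$ integers each. For such an interval $J'$ and $s\in J'$, inequality (7) gives
$$\mathbb E\Big[\sum_{t\in J',\,t\ge s}\chi_t\,\Big|\,\mathcal F_s\Big]\le m:=2+2Ar\sqrt{|J|/(\gamma\ell)} .$$

We now use Khasminskii's argument. We have $(\sum_{J'}\chi_t)^k\le k!\sum_{t_1\le\dots\le t_k}\chi_{t_1}\cdots\chi_{t_k}$. Successive conditioning bounds the $k$-th moment, given $\mathcal F_{\min J'}$, by $k!\,m^k$. Therefore
$$\mathbb E\Big[\exp\Big(\frac1{2m}\sum_{t\in J'}\chi_t\Big)\,\Big|\,\mathcal F_{\min J'}\Big]\le2 .$$
Iterating over the subintervals and applying Markov's inequality yields
$$\mathbb P\Big(\sum_{t\in J}\chi_t>20m\ell\Big)\le2^{2\ell}e^{-10\ell}\le e^{-8\ell}.$$
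Outside this event, $O_\omega(J,r)\le40Ar\sqrt{\gamma|J|\ell}+40\gamma\ell$.

Take a union bound over the at most $N^2$ intervals $J$ and the radii $jA^{-1}\sqrt{\gamma/N}$, $j=1,\dots,N$. Rounding a radius $r\le\sqrt\tau/A$ up to this grid adds at most $40\gamma\ell$ to the bound. For $r>\sqrt\tau/A$, inequality (3) follows from $O_\omega(J,r)\le\gamma|J|$. So each ridge is irregular with probability at most $N^3e^{-8\ell}$.

By Fubini's theorem and Markov's inequality, the irregular ridges have measure above $\Gamma d/N^2$ with probability at most $N^5e^{-8\ell}\le e^{-\ell}$. ∎

## Appendix B. Proofs for a Single Block

**Proof of Lemma 1.** The part of $\mathcal Ge$ that comes from the $f_t$ has increments of norm at most $\gamma\Lambda\|e\|_*$. By Lemma 3(b), it contributes at most $5\Lambda\tau\|e\|_*$.

Let $z$ be the part that comes from $b$, and let $r_\omega$ be as in Lemma 3. The indicators of ridge $\omega$ at $x_t$ and $x_t+e_t$ can differ only if $|\langle a_\omega,x_t\rangle-c_\omega|\le r_\omega$. Summing over $t\in J$ first and then applying (5), we get
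$$\|z_J\|^2\le\Gamma\int O_\omega(J,r_\omega)^2\,d\nu .\tag{8}$$

Put $y_\omega=40Ar_\omega\sqrt{\tau\ell}$, $\beta=80\gamma\ell$ and $\theta_i=\min\{1,\sqrt{2^i/N}\}$. A sum of squares of nonnegative numbers is at most their maximum times their sum. Since $O_\omega$ is additive in $J$, a regular ridge satisfies
$$\Big(\sum_{J\in\mathcal D_i}O_\omega(J,r_\omega)^2\Big)^{1/2}\le\sqrt{(\theta_iy_\omega+\beta)(y_\omega+\beta)}\le\sqrt{\theta_i}\,y_\omega+\sqrt{2y_\omega\beta}+\beta\le\Big(\sqrt{\theta_i}+\frac1\ell\Big)y_\omega+2\ell\beta .$$
The last step uses $\sqrt{2y\beta}\le y/\ell+\ell\beta/2$.

For an irregular ridge the left side is at most $\tau$, and these ridges have measure at most $\Gamma d/N^2$. Combining (8), Minkowski's inequality and Lemma 3(c) gives
$$\Big(\sum_{J\in\mathcal D_i}\|z_J\|^2\Big)^{1/2}\le40A\Gamma\sqrt{\tau\ell}\,\Big(\sqrt{\theta_i}+\frac1\ell\Big)\|e\|_*+(160\ell^2+1)\,\gamma\Gamma\sqrt d .$$
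There are at most $2\ell$ levels, and $\sum_i\sqrt{\theta_i}\le2^{1/4}/(1-2^{-1/4})\le8$. Summing over $i$ gives $\|z\|_*\le400A\Gamma\sqrt{\tau\ell}\,\|e\|_*+\phi$. ∎

**Proof of Lemma 2 in case (i).** By Lemma 4, it suffices to prove (7) with $A=12$. We use induction on the lag $t-s\le N$, simultaneously for all starting times and starting points. Assumption 1 is invariant under time shifts, so in each step we may take $s=0$. Fix $\omega$ and write $a=a_\omega$.

For lag one, $\langle a,x_1\rangle$ is Gaussian with variance $2\gamma$, and (7) follows.

Suppose (7) holds for all lags up to $n$, where $1\le n\le N-1$. Let $E$ be the event that $(x_0,\dots,x_n)$ is $12$-regular. This path involves only lags up to $n$, so Lemma 4 gives $\mathbb P(E^c)\le1/N$. Put $y=x_n+\gamma\mathsf F_n(x_n)$, so that $x_{n+1}=y+\sqrt{2\gamma}\,W_n$. Both $E$ and $y$ depend only on $W_0,\dots,W_{n-1}$.

*Step 1: move the noise in one direction.* Let $\zeta=n^{-1/2}\sum_{t<n}\langle a,W_t\rangle$, and write $W_t=W_t^\perp+\zeta a/\sqrt n$ for $t<n$. Then $\zeta$ is standard Gaussian and independent of $(W_t^\perp)_{t<n}$. Fix the $W_t^\perp$, and regard the path and $y$ as functions of $\zeta$.

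Take two values $\zeta,\zeta'$ such that the path $x(\zeta)$ is regular. Define $e_t=x_t(\zeta')-x_t(\zeta)$ for $t\le n$, and $e_{n+1}=y(\zeta')-y(\zeta)$. With $\mathcal G$ built along $x(\zeta)$, we have
$$e=u+\mathcal Ge,\qquad u_t=\Delta\,\frac{\min\{t,n\}}n\,a,\qquad\Delta=\sqrt{2\gamma n}\,(\zeta'-\zeta).$$
Lemma 3(b) gives $\|u\|_*\le10|\Delta|$, and Lemma 1 gives $\|\mathcal Ge\|_*\le q_A(\|u\|_*+\|\mathcal Ge\|_*)+\phi$. Since $q_A\le1/21$ and $\phi\le\sqrt\gamma$, it follows that $\|\mathcal Ge\|_*\le|\Delta|/2+2\sqrt\gamma$. Hence
$$|\langle a,y(\zeta')-y(\zeta)\rangle|\ge|\Delta|/2-2\sqrt\gamma .\tag{9}$$

*Step 2: anti-concentration at scale $\sqrt\gamma$.* Let $I\subset\mathbb R$ be an interval of length $\sqrt\gamma$. By (9), the set of $\zeta$ for which the path is regular and $\langle a,y\rangle\in I$ has diameter at most $6/\sqrt{2n}$. Its Gaussian measure is at most $3/\sqrt{\pi n}$. Averaging over the $W_t^\perp$ gives
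$$\mathbb P\big(E,\ \langle a,y\rangle\in I\big)\le2/\sqrt n .$$

*Step 3: smaller scales.* Let $g$ be the density of $\mathcal N(0,2\gamma)$. Since $W_n$ is independent of $(E,y)$, the law of $\langle a,x_{n+1}\rangle$ restricted to $E$ has density $p(\xi)=\mathbb E[\mathbf 1_E\,g(\xi-\langle a,y\rangle)]$. Tile $\mathbb R$ by intervals of length $\sqrt\gamma$ with one endpoint at $\xi$. Step 2 gives
$$p(\xi)\le\frac2{\sqrt n}\cdot2\sum_{j\ge0}g(j\sqrt\gamma)\le\frac2{\sqrt n}\Big(2g(0)+\frac1{\sqrt\gamma}\Big)\le\frac4{\sqrt{\gamma n}} .$$
Therefore
$$\mathbb P\big(|\langle a,x_{n+1}\rangle-c_\omega|\le r\big)\le\frac{8r}{\sqrt{\gamma n}}+\frac1N\le\frac{12r}{\sqrt{\gamma(n+1)}}+\frac1N .$$
This is (7) for lag $n+1$ with the same constant, so the induction closes. ∎

**Proof of Lemma 2 in case (ii).** We again verify (7) with $s=0$ and $a=a_\omega$. Let $n$ be the lag, $h=n\gamma$, and $u_0=\sqrt{h/\ell}$.

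For $|u|\le u_0$, the shifted path $x_t'=x_t+(t/n)ua$ is a chain of the form (1) with drift $\mathsf F_t(\cdot-(t/n)ua)+ua/h$. Since $\Lambda\tau\le1$ and $\delta_*^2\tau\ell\le1$, this drift differs from $\mathsf F_t$ everywhere by at most
$$u_0/h+\Lambda u_0+\delta_*\le3/\sqrt{h\ell}.$$

Under the law of $x$, the log-likelihood ratio of $x$ against $x'$ has the form $\sum_t\langle\xi_t,W_t\rangle+\frac12\sum_t\|\xi_t\|^2$. Here $\xi_t$ is a function of $x_t$, and $\sum_t\|\xi_t\|^2\le9/(2\ell)$. The first sum exceeds $3$ with probability at most $e^{-\ell}$, by the exponential martingale inequality. Outside that event the likelihood ratio is at most $e^6$. Thus
$$\mathbb P\big(|\langle a,x_n\rangle-c_\omega|\le r\big)\le e^6\,\mathbb P\big(|\langle a,x_n\rangle+u-c_\omega|\le r\big)+e^{-\ell}.$$
Averaging over $u\in[-u_0,u_0]$ bounds the right side by $e^6r/u_0+1/N$. This is (7) with $A=e^6\sqrt\ell$. ∎

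**Proof of Theorem 1.** On the event of Lemma 2, iterating Lemma 1 gives $\|e^{(K)}\|_*\le q_A^K\|e^{(0)}\|_*+2\phi$ for every $K$. Since $e_n^{(0)}=x_0-x_n$, Lemma 3(a) gives the stated bound. ∎

## Appendix C. Proofs for Multiple Blocks

**Proof of Theorem 2.** Brownian scaling reduces the claim to $T=1$ and replaces $(\Lambda,\Gamma,G)$ by $(\Lambda T,\Gamma\sqrt T,G\sqrt T)$. Then each of $d,\Lambda,\Gamma^2,G^2,1/\varepsilon$ is at most $Z$. For a large absolute constant $p$, set
$$N=\lceil Z^p\rceil,\qquad\ell=\log(eN),\qquad M=\lceil C(1+\Lambda+\Gamma^2\ell)\rceil,\qquad K=\lceil\ell\rceil+1,$$
where $C$ is chosen so that $q_{12}\le1/21$ for $\tau=1/M$. Note that $\gamma\le1/N$.

Below, $Q$ denotes a quantity of the form $(Z\ell)^{C'}$. The absolute constant $C'$ may change from line to line, but it does not depend on $p$. Taking $p$ large makes $Q/\sqrt N$ as small as we wish, uniformly in $Z\ge2$. In particular, Assumption 2(i) holds.

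*Step 1: one block.* We have $d\widehat X_t=(\mathsf F(\widehat X_t)+w_t)\,dt+\sqrt2\,dB_t$, with the adapted defect
$$w_t=\mathsf F(x_n^{(K-1)})-\mathsf F(\widehat X_t).$$
Call a point $y$ *moderate* if $\|\mathsf F(y)\|^2\le8MG^2/\varepsilon$. Condition on a moderate block start $y$, measure time and $B$ from that start, and let $(x_n)$ be the sequential chain from $y$.

With probability at least $1-2/N$, the following all hold:

- the path $(x_n)_{n<N}$ is $12$-regular, by Lemma 2;
- $\sup_{t\le\tau}\|B_t\|\le Q$;
- $B$ oscillates by at most $Q\sqrt\gamma$ on every grid interval.

The last two are Gaussian tail bounds. On this event, (6) and Grönwall's inequality give $\max_n\|x_n-y\|\le Q$ and $\max_n\|\mathsf F(x_n)\|\le Q$.

The bound of Theorem 1 holds on this event, and $q_{12}^{K-1}\le N^{-3}$. So the iterates $K-1$ and $K$ are within $Q/\sqrt N$ of the chain. Using (6) again, both $x_n^{(K-1)}$ and $\widehat X_t$ lie within some $\rho\le Q/\sqrt N$ of $x_n$ on the $n$-th grid interval. By (5),
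$$\|w_t\|^2\le8\Lambda^2\rho^2+2\Gamma\,\nu\{\omega:\ |\langle a_\omega,x_n\rangle-c_\omega|\le\rho\}.$$
Integrating and using regularity, we obtain
$$\int_0^\tau\|w_t\|^2dt\le8\Lambda^2\rho^2+2\Gamma^2d\,\big(480\rho\sqrt\ell+80\gamma\ell+N^{-2}\big)\le Q/\sqrt N .$$

*Step 2: all blocks.* Let $\sigma_1$ be the first block starting time at which $\widehat X$ is not moderate, with $\sigma_1=1$ if there is none. Let $\sigma_2$ be the first time at which $\int_0^t\|w_s\|^2ds=\varepsilon^2/4$, with $\sigma_2=\infty$ if there is none. For large $p$ we have $MQ/\sqrt N<\varepsilon^2/4$. Step 1 then gives
$$\mathbb P(\sigma_2\le\sigma_1)\le2M/N\le\varepsilon/4 .$$

On an enlarged probability space, let $\widetilde X$ agree with $\widehat X$ until $\sigma_1\wedge\sigma_2$ and follow (4) afterwards. Girsanov's theorem and weak uniqueness bound the relative entropy of its path law with respect to that of $X$ by $\varepsilon^2/16$. By Pinsker's inequality, the two laws are within $\varepsilon/5$ in total variation.

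By Markov's inequality, $X$ fails to be moderate at some block starting time with probability at most $\varepsilon/8$. The same event for $\widetilde X$ therefore has probability at most $\varepsilon/8+\varepsilon/5$. Outside that event and the event $\{\sigma_2\le\sigma_1\}$, we have $\widetilde X=\widehat X$. The distance between the laws of $\widehat X$ and $X$ is thus at most $\varepsilon/4+\varepsilon/8+2\varepsilon/5<\varepsilon$. ∎

**Proof of Corollary 1.** Let $\mu_t$ be the law of $X_t$, and let $K_0=1+\mathsf{KL}(\mu_0\|\pi)$. We use three standard consequences of the log-Sobolev inequality [24, 25]:
$$\mathsf{KL}(\mu_t\|\pi)\le e^{-2\alpha t}K_0,\qquad W_2^2(\mu_t,\pi)\le\frac2\alpha\mathsf{KL}(\mu_t\|\pi),\qquad\mathrm{Cov}(\pi)\preceq\alpha^{-1}I .$$
Integration by parts gives $\int\mathsf F\,d\pi=0$. By (6), $\|\mathsf F(x)\|\le\Lambda\int\|x-y\|\,\pi(dy)+\Gamma\sqrt d$. Hence Theorem 2 applies with
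$$G=\Lambda\big(\sqrt{2K_0/\alpha}+\sqrt{2d/\alpha}\big)+\Gamma\sqrt d .$$
Take $T=(2\alpha)^{-1}\log(2K_0/\varepsilon^2)$. By Pinsker's inequality, $\mu_T$ is within $\varepsilon/2$ of $\pi$. Now apply Theorem 2 with accuracy $\varepsilon/2$, noting that $Z=Z_0^{O(1)}$ and $T=O(\alpha^{-1}\log Z_0)$. ∎

## Appendix D. Proof of Theorem 3

The coordinates decouple, so by scaling we may take $d=\lambda=1$ and $\gamma\le1$. Extend all sequences beyond $N$. From the definition of $\mathcal G$,
$$e_n^{(1)}=2\gamma\,\#\{t<n:x_t>0\},\qquad e_n^{(k+1)}=\begin{cases}-2\gamma\,\#\{t<n:\,-|e_t^{(k)}|<x_t\le0\},&k\text{ odd},\\ \ \ \,2\gamma\,\#\{t<n:\,0<x_t\le|e_t^{(k)}|\},&k\ge2\text{ even}.\end{cases}\tag{10}$$
In particular, $|e_n^{(k)}|$ is nondecreasing in $n$ for $k\ge1$.

**(a)** Let $m=\lceil1/\gamma\rceil$, so that $1\le m\gamma\le2$. Let $I_k=(0,1)$ for odd $k$ and $I_k=(-1,0)$ for even $k$. Put $n_0=0$, and let $n_k$ be the first $n\ge n_{k-1}+m$ such that $x_{n-m},\dots,x_n\in I_k$. By (10) and induction, $|e_n^{(k)}|\ge1$ for all $n\ge n_k$. We claim that $\gamma\,\mathbb E(n_k-n_{k-1})\le C$.

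Start from a point of $[-2,2]$ and observe $2m$ steps. Call this trial successful if the positions at steps $m,\dots,2m$ all lie in $I_k$. Without drift, success occurs whenever the Brownian path stays in $I_k$ throughout the time interval $[1,4]$. This has probability at least an absolute constant. The likelihood ratio of the driftless walk against the chain has second moment at most $e^{m\gamma}\le e^2$. By Cauchy–Schwarz, the chain also succeeds with probability at least an absolute constant $c_0>0$.

Next,
$$\mathbb E[x_{n+1}^2\mid x_n]=x_n^2-2\gamma|x_n|+\gamma^2+2\gamma .$$
This is always at most $x_n^2+3\gamma$, and it is at most $x_n^2-\gamma$ outside $[-2,2]$. The second moment after a trial is therefore at most $16$. By optional stopping, the expected time to return to $[-2,2]$ is at most $16$. A trial followed by a return thus takes expected time at most $20$.

Since $|x_{n_{k-1}}|\le1$, the strong Markov property gives the claim with $C=20/c_0$. Hence $\gamma\,\mathbb En_K\le CK$. If $K\le\tau/(2C)$, Markov's inequality gives $\mathbb P(n_K\le N)\ge1/2$.

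**(b)** Without noise, $x_t=0$ for even $t$ and $x_t=\gamma$ for odd $t$. Induction in (10) gives
$$|e_n^{(k)}|=2\gamma\,\#\{t:\ k\le t<n,\ t\equiv k\ (\mathrm{mod}\ 2)\}.$$
Therefore $|e_N^{(K)}|\ge\gamma(N-K)$. ∎
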